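# A Sharp Performance Guarantee for Dynamic Programming Decomposition in Network Revenue Management with Smooth Fare Distributions

Claude

*Autonomous unpublished manuscript*

Dynamic programming decomposition solves one dynamic program for each resource and adds up the resulting bid prices. It is a standard heuristic in network revenue management, but it has lacked a performance guarantee. We determine its revenue loss relative to the fluid bound on a fixed network as the horizon $T$ grows. We assume that fares have smooth densities near the fluid acceptance thresholds, that the fluid problem is nondegenerate, and that demand, which may be nonstationary, settles at the end of the horizon. The loss is governed by the smallest eigenvalue $\kappa$ of a normalized demand sensitivity matrix. It is $\Theta(\log T)$ if $\kappa>1/2$, $\Theta(\log^2T)$ if $\kappa=1/2$, and $\Theta(T^{(1-2\kappa)/(2-2\kappa)})$ if $\kappa<1/2$. In the first two cases, we find the leading constant. On a hub-and-spoke network where connecting customers form a share $\rho$ of the marginal demand on every leg, we have $\kappa=1-\rho$. Under the same assumptions, rescaling the bid price tables by one scalar always restores logarithmic loss, without re-solving. If products use at most two resources and the connecting shares are at most $\rho<1$, then the rescaled policy loses at most $1/(1-\rho^2)+o(1)$ times as much as the optimal policy. Some smoothness is needed: with fixed fares, decomposition can earn an arbitrarily small fraction of the optimal revenue, however large the capacities are.

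*Key words:* network revenue management, dynamic programming decomposition, bid prices, phase transition

## 1. Introduction

An airline or a hotel sells products that draw on several limited resources at once. The optimal policy depends on the entire vector of remaining capacities, so it cannot be computed for realistic networks. A long-standing remedy is dynamic programming decomposition. We solve a fluid approximation once and use its dual prices to charge each product for the other resources that it consumes. We then solve a one-dimensional dynamic program for each resource, obtaining a table of bid prices indexed by time and remaining capacity. A request is accepted when its fare covers the bid prices of its resources.

Ma et al. (2020) give a policy that earns at least $1/(1+L)$ of the optimal revenue when each product uses at most $L$ resources. Decomposition outperforms that policy on every one of their airline test problems, and they close by asking whether decomposition has a guarantee of its own. In this paper, we answer this question for the heuristic in its standard form. With fixed fares, it has no guarantee. With smooth fare distributions, it is asymptotically optimal, and we find the exact order of its loss.

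**Contributions:** The loss of a policy is the fluid upper bound minus its total expected revenue. Our positive results concern a fixed network with a growing horizon, under Assumption 2.1. This assumption requires smooth fare distributions near the acceptance thresholds, positive dual prices, price-sensitive demand on every resource in every period, and a nonsingular limiting demand sensitivity at the end of the horizon.

First, we show that the loss of decomposition has a phase transition. One eigenvalue $\kappa\in(0,1]$ determines whether the loss is logarithmic, log-squared or polynomial, and the threshold is $\kappa=1/2$. All of our bounds are two-sided. The loss is always $o(\sqrt T)$. It has the same order as the loss of the optimal policy whenever connecting products make up less than half of the marginal demand on each resource. On hub-and-spoke networks with a common connecting share, this condition is also necessary.

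Second, we compare leading constants with those of the optimal policy. For example, if $L=2$ and the connecting shares are at most $1/4$, then decomposition asymptotically loses at most $9/8$ times as much as the optimal policy. This factor does not involve the numbers of resources and products.

Third, we remove the polynomial regime. Multiplying the deviation of each bid price from its fluid value by a scalar $\beta$ replaces $\kappa$ with $\beta\kappa$. An explicit $\beta$ therefore gives logarithmic loss, while each bid price still depends only on time and the capacity of its own resource. Combining the same tables through a fixed matrix matches the leading constant of the optimal policy.

Lastly, we give an instance with fixed fares on two resources where decomposition earns an arbitrarily small fraction of the optimum at every capacity scale.

**Literature Review:** Decomposition is described in Talluri and van Ryzin (2005). Liu and van Ryzin (2008) extend it to customer choice and introduce the parameter $\beta$, which they take in $[0,1]$. Zhang and Adelman (2009) show that decomposition yields upper bounds on the optimal revenue. Topaloglu (2009) and Zhang (2011) develop variants, and Erdelyi and Topaloglu (2011) and Zhang and Lu (2013) apply it to pricing. These papers evaluate the resulting policies numerically. We know of no earlier bound on the loss of the standard decomposition policy on a general network.

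Guarantees are available for other policies. Ma et al. (2020), Ma et al. (2024) and Aminian et al. (2026) give nonasymptotic ratios. Static fluid controls lose $O(\sqrt T)$; see Gallego and van Ryzin (1997) and Talluri and van Ryzin (1998). With smooth demand, Lueker (1998), Jasin (2014) and Bray (2019) obtain logarithmic losses, and Lueker (1998), Bray (2019) and Wang and Wang (2022) give logarithmic lower bounds. Wang and Wang (2022) also show that re-solving is within a constant of the optimal pricing policy under stationary demand. Xu et al. (2026) obtain polylogarithmic regret under nonstationary demand. Thus, logarithmic loss is not new in itself. The network policies that attain it in these papers re-solve or adjust their controls using network-wide information. Our subject is the loss of the leg-by-leg tables.

We borrow several ideas. The recursion for marginal values that we use goes back to Derman et al. (1972). Bounding its solution by explicit barriers is the comparison method for monotone schemes (Crandall and Majda 1980), and is in the spirit of the envelopes of Lueker (1998). Stopping when capacities leave a neighborhood of the fluid path follows Jasin (2014), Bray (2019) and Wang and Wang (2022). The threshold $1/2$ and the factor $\gamma^2/(2\gamma-1)$ below are familiar from stochastic approximation with a mistuned gain (Chung 1954, Fabian 1968). We show that decomposition behaves like such a scheme, identify its gain, and determine the loss that it accumulates by the end of the horizon.

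**Organization:** Section 2 formulates the problem. Section 3 defines the decomposition policy, states and proves our main theorem, and gives the counterexample. Section 4 covers slack resources, dynamic pricing and fare proration. Section 5 concludes.

## 2. Problem Formulation

The resources are $\mathcal L=\{1,\dots,m\}$, with integer capacities $C=(C_i)$. Product $j\in\mathcal J$ consumes $a_j=(a_{ij})\in\{0,1\}^m$, and $L=\max_j\sum_i a_{ij}$. A product is *connecting* if it uses at least two resources, and *local* otherwise.

We count periods backward, $t=T,\dots,1$. At most one request arrives in each period, independently across periods. In period $t$, the request is for product $j$ with probability $\lambda_j^t$, and it carries a fare $R_j^t\in[0,\bar r]$. We observe the product and the fare, and then accept or reject. We let $\mathsf{OPT}$ be the optimal total expected revenue. If the fares are deterministic and constant over time, then this is the model of Ma et al. (2020).

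For $u\in\mathbb R$ and $p\in\mathbb R^m$, define
$$d_j^t(u)=\lambda_j^t\,\mathbb P\{R_j^t\ge u\},\qquad G_t(p)=\sum_{j}\lambda_j^t\,\mathbb E[R_j^t-a_j\cdot p]^+ .$$
The usual linear programming bound on $\mathsf{OPT}$, in dual form, is
$$Z=\min_{p\ge0}\Big\{C\cdot p+\sum_{t=1}^TG_t(p)\Big\}.$$
Let $\mu$ be a minimizer. The *fluid plan* accepts a request for product $j$ when its fare is at least $a_j\cdot\mu$. We consider a sequence of instances, indexed by $T$, on a fixed network with fixed $\bar r$.

**Assumption 2.1 (Regularity)** There are constants $\eta,M>0$ and $\bar d_j,\bar f_j$, independent of $T$, with the following properties.

(a) **Binding Resources:** We have $\mu_i\ge\eta$ for all $i$.

(b) **Smooth Fares:** On $[a_j\cdot\mu-\eta,\,a_j\cdot\mu+\eta]$, the function $d_j^t$ is differentiable, and $f_j^t=-(d_j^t)'$ is $M$-Lipschitz and at most $M$. Also, $\sum_ja_{ij}f_j^t(a_j\cdot\mu)\ge\eta$ for all $i$ and $t$.

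(c) **End of the Horizon:** We have $|d_j^t(a_j\cdot\mu)-\bar d_j|+|f_j^t(a_j\cdot\mu)-\bar f_j|\le Mt/T$. The matrix $H=\sum_j\bar f_j\,a_ja_j^\top$ is positive definite.

The inequality in (c) is a restriction only when $t/T$ is small. Elsewhere, demand may change arbitrarily from period to period, subject to (b). We call $\bar f_j$ the *marginal demand* for product $j$. Section 4.1 relaxes (a).

Let $\Sigma$ be the covariance matrix of a vector that equals $a_j$ with probability $\bar d_j$ and equals zero with the remaining probability. If $\bar f_j>0$, then (b) puts a fixed amount of demand on each side of the threshold $a_j\cdot\mu$, so $\bar d_j>0$ and $\sum_k\bar d_k<1$. These vectors $a_j$ span $\mathbb R^m$, so $\Sigma$ is positive definite.

Let $q_t$ and $\Sigma_t$ be the mean and covariance of the consumption of the fluid plan in period $t$. Let $H_t=\sum_jf_j^t(a_j\cdot\mu)\,a_ja_j^\top$ and $\bar x_t=\sum_{s\le t}q_s$. Then
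$$H_t=H+O(t/T),\qquad \Sigma_t=\Sigma+O(t/T),\qquad \bar x_T=C.$$
The last identity is the first-order condition for $\mu$, since $\nabla G_t(\mu)=-q_t$.

Throughout, $|\cdot|$ is the Euclidean norm. Implicit constants, and the generic constant $c>0$, may depend on the network, the constants above and the parameters of the policy. They do not depend on $t$, $T$ or the state.

## 3. Decomposition Policy

We define the policy in Section 3.1 and state its guarantee in Section 3.2. The proof occupies Sections 3.3 to 3.6. Section 3.7 shows what happens without smooth fares.

### 3.1 Single-Resource Dynamic Programs

For resource $i$, we deduct from each fare the fluid prices of the other resources that the product uses. With $v_i^0=0$ and $v_i^t(0)=0$, we compute, for $x\ge1$,
$$v_i^t(x)=v_i^{t-1}(x)+\sum_ja_{ij}\lambda_j^t\,\mathbb E\big[R_j^t-a_j\cdot\mu+\mu_i-\pi_i^{t-1}(x)\big]^+,\qquad \pi_i^t(x)=v_i^t(x)-v_i^t(x-1).\tag{1}$$
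We set $\pi_i^t(0)=\bar r$. Fix $\beta>0$. In period $t$ with remaining capacities $x$, the decomposition policy uses the bid prices
$$p_i=\mu_i+\beta\,\big(\pi_i^{t-1}(x_i)-\mu_i\big).\tag{2}$$
It accepts a request for product $j$ if $x\ge a_j$ and the fare is at least $a_j\cdot p$. The standard heuristic has $\beta=1$. Nothing is re-solved during the horizon. We let $\mathsf{DEC}(\beta)$ be the total expected revenue of this policy.

### 3.2 Performance Guarantee

Let $D$ be the diagonal part of $H$. Let $0<\kappa_1\le\dots\le\kappa_m$ be the eigenvalues of $D^{-1/2}HD^{-1/2}$, with orthonormal eigenvectors $u_1,\dots,u_m$. The eigenvalues average to one, so $\kappa_1\le1$. Define
$$w_k=\frac{u_k^\top D^{-1/2}\Sigma D^{-1/2}u_k}{2\kappa_k}>0,\qquad c^*=\sum_kw_k=\tfrac12\operatorname{tr}(H^{-1}\Sigma).$$

**Theorem 3.1 (Performance)** *Suppose that Assumption 2.1 holds. Fix $\beta>0$ and let $\gamma_k=\beta\kappa_k$. Then $Z-\mathsf{OPT}=(c^*+o(1))\log T$, and*
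$$Z-\mathsf{DEC}(\beta)=\begin{cases}\displaystyle\sum_k\frac{w_k\,\gamma_k^2}{2\gamma_k-1}\,\log T+O(1)&\text{if }\gamma_1>\frac12,\\[3mm]\displaystyle\Big(\frac18\sum_{k:\,\gamma_k=1/2}w_k+o(1)\Big)\log^2T&\text{if }\gamma_1=\frac12,\\[3mm]\Theta\big(T^{(1-2\gamma_1)/(2-2\gamma_1)}\big)&\text{if }\gamma_1<\frac12.\end{cases}\tag{3}$$
*The policy that replaces (2) with $p=\mu+H^{-1}D\,(\pi^{t-1}(x)-\mu)$ has loss $c^*\log T+O(1)$.*

We make three remarks. First, in the last two cases, (3) also describes the optimality gap $\mathsf{OPT}-\mathsf{DEC}(\beta)$. In the first case, this gap is
$$\Big(\sum_k\frac{w_k(\gamma_k-1)^2}{2\gamma_k-1}+o(1)\Big)\log T.$$
Second, we have $Z=\Theta(T)$, so $\mathsf{DEC}(\beta)/\mathsf{OPT}=1-o(T^{-1/2})$ in all cases.

Third, there is a simple intuition for the threshold. Each single-resource program assumes that the other prices stay fixed. Suppose that an inbound leg is short of seats while an outbound leg has too many. One bid price rises and the other falls, so connecting customers see little change. Only a fraction $\gamma_1$ of the intended correction takes place. Old imbalances then shrink like $t^{\gamma_1}$, and they dominate the fresh fluctuations of order $t^{1/2}$ exactly when $\gamma_1<1/2$.

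To express the theorem in terms of traffic, let $\rho_i$ be the fraction of $D_{ii}=\sum_ja_{ij}\bar f_j$ that comes from connecting products, and let $\rho=\max_i\rho_i$. A network is *hub-and-spoke* if its resources split into inbound and outbound legs, and each connecting product uses exactly one of each.

**Corollary 3.2 (Connecting Traffic)** *Under Assumption 2.1, the following statements hold.*

*(a) If $\rho<1/2$, then $Z-\mathsf{DEC}(1)=\Theta(\log T)$. If also $L\le2$, then this loss is at most $\frac{(1-\rho)^2}{1-2\rho}+o(1)$ times $Z-\mathsf{OPT}$.*

*(b) On a hub-and-spoke network with $\rho_i=\rho$ for all $i$, the loss $Z-\mathsf{DEC}(1)$ is $\Theta(\log T)$, $\Theta(\log^2T)$ or $\Theta(T^{1-1/(2\rho)})$ when $\rho<1/2$, $\rho=1/2$ or $\rho>1/2$, respectively.*

*(c) On any network, $\beta=\frac12(\kappa_1^{-1}+\kappa_m^{-1})$ gives a loss of at most $\frac{(\kappa_1+\kappa_m)^2}{4\kappa_1\kappa_m}+o(1)$ times $Z-\mathsf{OPT}$. If $L\le2$ and $\rho<1$, then $\beta=1/(1-\rho^2)$ gives the factor $1/(1-\rho^2)+o(1)$.*

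*Proof:* In $z^\top Hz=\sum_j\bar f_j(a_j\cdot z)^2$, a local product on resource $i$ contributes $\bar f_jz_i^2$. A connecting product contributes between $0$ and $L\bar f_j\sum_ia_{ij}z_i^2$. Hence,
$$1-\rho\le\kappa_1\le\kappa_m\le1+(L-1)\rho .$$
In part (b), taking $z_i=1$ on inbound legs and $z_i=-1$ on outbound legs shows that $\kappa_1=1-\rho$.

For the factors, note that $\gamma^2/(2\gamma-1)=1/(1-(1-1/\gamma)^2)$. The quantity $|1-1/\gamma_k|$ is at most $\rho/(1-\rho)$ in part (a) when $L\le 2$. It is at most $(\kappa_m-\kappa_1)/(\kappa_m+\kappa_1)$ and $\rho$, respectively, for the two choices in part (c). These bounds are below one, so $\gamma_1>1/2$ and the first case of (3) applies. $\square$

All three regimes occur on two legs. Take two local products, each with arrival probability $(1-\rho)/2$ and fares uniform on $[0,1]$. Add a connecting product with arrival probability $\rho\in(0,1)$ and fares uniform on $[0,2]$. With capacities $(1+\rho)T/4$, we have $\mu=(1/2,1/2)$, and part (b) applies.

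### 3.3 Shape of the Bid Price Tables

The first step is to approximate the marginal values in (1) with an error well below $t^{-1/2}$, which is the size of their typical fluctuations.

**Lemma 3.3 (Bid Price Tables)** *Under Assumption 2.1, we have $\mu_i\le\bar r$ and $q_{t,i}\ge c$ for all $i$ and $t$. Moreover, for $t\ge2$ and any integer $x\ge1$ such that $y=x-\bar x_{t,i}$ satisfies $|y|\le t$,*
$$\pi_i^{t-1}(x)=\mu_i-\frac{y}{t\,D_{ii}}+O\Big(\frac{y^2}{t^2}+\frac{|y|}{T}+\frac{\log t}{t}\Big).$$

*Proof:* Fix $i$, and let $h_t(u)=\sum_ja_{ij}\,d_j^t(a_j\cdot\mu-\mu_i+u)$. We now drop the index $i$. The function $h_t$ is nonincreasing, takes values in $[0,1]$ and vanishes above $\bar r$. We have $h_t(\mu)=q_t$, and $D_t=-h_t'(\mu)$ lies in $[\eta,|\mathcal J|M]$.

By (1), $v^t(x)-v^{t-1}(x)=\int_{\pi^{t-1}(x)}^{\bar r}h_t$ for all $x\ge0$. Therefore, for $x\ge1$,
$$\pi^t(x)=\Phi_t\big(\pi^{t-1}(x),\pi^{t-1}(x-1)\big),\qquad\Phi_t(u,u')=u+\int_u^{u'}h_t.\tag{4}$$
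The function $\Phi_t$ is nondecreasing in both arguments and $\Phi_t(u,u)=u$, so $0\le\pi^t\le\bar r$.

*Step 1: A bound on demand.* Let $k_0=|\mathcal J|M/\eta$ and $\eta_1=\min\{\eta,1/(2k_0)\}$. For $|w|\le\eta_1$, the ratio $-h_t'(\mu+w)/D_t$ is within $k_0|w|\le1/2$ of one. In particular, $h_t(\mu+\eta_1/2)>0$, so $\mu+\eta_1/2\le\bar r$.

Let $\ell(w)=K^{-1}\log(1+Kw)$ and $\bar\ell=\ell(\bar r)$. We choose the constant $K\ge\max\{2/\eta_1,|\mathcal J|M\}$ large enough that $\bar\ell\le\eta_1/2$. We claim that, for $-1/K<w\le\bar r$,
$$h_t(\mu+w)\le q_t-D_t\,\ell(w),\qquad h_t(\mu-w)\ge q_t+D_t\,\ell(w).\tag{5}$$
For $-1/K<w\le0$, we integrate $\ell'(w)=1/(1-K|w|)\ge1+k_0|w|$. For $0\le w\le\eta_1$, we integrate $\ell'(w)\le1/(1+2k_0w)\le1-k_0w$. For $w\ge\eta_1$, monotonicity gives $|h_t(\mu\pm w)-q_t|\ge D_t\eta_1/2\ge D_t\bar\ell$. This proves (5). Taking $w=\bar r$ yields
$$D_t\bar\ell\le q_t\le1-D_t\bar\ell.\tag{6}$$
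The first two assertions of the lemma follow.

*Step 2: The barriers.* Let $\psi(z)=(e^{Kz}-1)/K$ be the inverse of $\ell$. Define
$$S_t=K+\sum_{s\le t}D_s,\qquad e_0=K\bar\ell,\qquad e_t=e_{t-1}+\frac{3K}{S_{t-1}},\qquad z_\pm^t(x)=\frac{x-\bar x_t\pm e_t}{S_t}.$$
We show by induction on $t$ that, for all integers $x\ge0$,
$$\mu-\psi\big(z_+^t(x)\big)\le\pi^t(x)\le\mu+\psi\big(-z_-^t(x)\big).\tag{7}$$
Since $0\le\pi^t\le\bar r$, the upper bound is automatic if $z_-^t(x)\le-\bar\ell$. The lower bound is automatic if $z_+^t(x)\ge\bar\ell$.

At $x=0$, we have $z_-^t(0)\le-\bar\ell$ by (6), and the lower barrier is below $\mu+1/K\le\bar r$. At $t=0$ and $x\ge1$, we have $z_+^0(x)\ge\bar\ell$, and the upper barrier is above $\mu-1/K\ge0$. Thus, (7) holds on the boundary.

For the induction step, let $x\ge1$. Write $S=S_{t-1}$ and $S'=S_t$, so that $D_t\le K\le S\le S'\le2S$.

*Step 3: The upper barrier.* Let $z=z_-^{t-1}(x)$ and $z'=z_-^t(x)$. Then
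$$z'=\frac{Sz-q_t-3K/S}{S'},\qquad z-z'=\frac{q_t+D_tz+3K/S}{S'}.$$
If $z<-\bar\ell$, then (6) gives $z'\le-\bar\ell$, and we are done. Otherwise, let $u\le u'$ be the values of the upper barrier at $(t-1,x)$ and $(t-1,x-1)$. By (5), $h_t(u)\le q_t+D_tz$. By (4) and the induction hypothesis, $\pi^t(x)\le u+h_t(u)(u'-u)$. Using $e^a-1\le a+a^2$ on $[0,1]$, we get
$$1+K(\pi^t(x)-\mu)\le e^{-Kz}\big(1+h_t(u)(e^{K/S}-1)\big)\le\exp\Big\{-Kz+K\Big(\frac{h_t(u)}S+\frac K{S^2}\Big)\Big\}.$$
Moreover,
$$\frac{h_t(u)}S+\frac K{S^2}\le\frac{h_t(u)+3K/S}{S'}\le z-z'.$$
Hence, $1+K(\pi^t(x)-\mu)\le e^{-Kz'}$, which is the upper bound in (7).

*Step 4: The lower barrier.* Now let $z=z_+^{t-1}(x)$ and $z'=z_+^t(x)=(Sz-q_t+3K/S)/S'$. If $z-1/S>\bar\ell$, then (6) gives $z'\ge(S\bar\ell+1-q_t)/S'\ge\bar\ell$, and we are done. Otherwise, let $u\le u'$ be the values of the lower barrier at $(t-1,x)$ and $(t-1,x-1)$. By (5), $h_t(u')\ge q_t+D_t(z-1/S)$. By (4), $\pi^t(x)\ge u+h_t(u')(u'-u)$. Using $1-e^{-a}\ge a-a^2$, we get
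$$1-K(\pi^t(x)-\mu)\le e^{Kz}\big(1-h_t(u')(1-e^{-K/S})\big)\le\exp\Big\{Kz-K\Big(\frac{h_t(u')}S-\frac K{S^2}\Big)\Big\}.$$
Moreover,
$$z-z'=\frac{q_t+D_tz-3K/S}{S'}\le\frac{h_t(u')-2K/S}{S'}\le\frac{h_t(u')}S-\frac K{S^2}.$$
Hence, $1-K(\pi^t(x)-\mu)\le e^{Kz'}$. This completes the proof of (7).

*Step 5: Expansion.* We have $S_{t-1}\ge ct$ and $e_{t-1}=O(\log t)$. For $|y|\le t$, the numbers $z_\pm^{t-1}(x)=(y+q_t\pm e_{t-1})/S_{t-1}$ are bounded. Since $\psi(z)=z+O(z^2)$ on bounded sets, (7) gives
$$\pi^{t-1}(x)=\mu-y/S_{t-1}+O(y^2/t^2+\log t/t).$$
Assumption 2.1(c) gives $S_{t-1}=tD_{ii}+O(1+t^2/T)$, and the result follows. $\square$

Let $X_t$ be the remaining capacities at the start of period $t$, and let $y_t=X_t-\bar x_t$, so that $y_T=0$.

**Definition 3.4 (Gain)** Let $W$ be symmetric positive definite. A policy *has gain $W$* if, whenever $t\ge2$, all resources are available and $|y_t|\le t$, it uses bid prices $\mu+\delta_t$ with
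$$\delta_t=-\frac{Wy_t}{t}+O\Big(\frac{|y_t|^2}{t^2}+\frac{|y_t|}T+\frac{\log t}t\Big).$$

By Lemma 3.3, the policy in (2) has gain $\beta D^{-1}$, and the last policy in Theorem 3.1 has gain $H^{-1}$.

### 3.4 Accounting for the Loss

Consider any policy. Let $r_t$ and $\xi_t$ be its revenue and consumption in period $t$. Let $\zeta_t=\xi_t-q_t$, so that $y_{t-1}=y_t-\zeta_t$. We write $\mathbb E_t$ for the expectation given the history before period $t$, and define
$$b_t=G_t(\mu)-\mathbb E_t[r_t-\mu\cdot\xi_t],\qquad J_t=\mathbb E_t\Big[\sum_{s\le t}b_s+\mu\cdot X_0\Big].$$
A decision that differs from the fluid plan contributes $|R_j^t-a_j\cdot\mu|$ to $b_t$, and any other decision contributes zero. Thus, $b_t\ge0$ and $J_t\ge0$. Since $\sum_{s\le t}\xi_s=X_t-X_0$, we also have
$$J_t=\sum_{s\le t}G_s(\mu)+\mu\cdot X_t-\mathbb E_t\sum_{s\le t}r_s.\tag{8}$$
In particular, $J_T$ is the loss of the policy. For any stopping time $\tau$ of the backward clock,
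$$J_T=\mathbb E\Big[\sum_{t>\tau}b_t+J_\tau\Big].\tag{9}$$

**Lemma 3.5 (Bounds on the Loss)** *Let $\delta$ be determined before period $t$, with $|\delta|\le\eta/\sqrt m$. Every policy satisfies*
$$b_t\ge-\delta\cdot\mathbb E_t\zeta_t-\tfrac12\delta^\top H_t\delta-O(|\delta|^3),\qquad J_t\ge-\delta\cdot y_t-\sum_{s\le t}\Big(\tfrac12\delta^\top H_s\delta+O(|\delta|^3)\Big),\tag{10}$$
$$c\,t\min\{1,|y_t|/t\}^2\le J_t\le O(t+|y_t|).\tag{11}$$
*If all resources are available and the policy uses the bid prices $\mu+\delta$ in period $t$, then*
$$\mathbb E_t\zeta_t=-H_t\delta+O(|\delta|^2),\qquad\mathbb E_t\zeta_t\zeta_t^\top=\Sigma_t+O(|\delta|),\qquad b_t=\tfrac12\delta^\top H_t\delta+O(|\delta|^3).\tag{12}$$

*Proof:* Every policy satisfies
$$\mathbb E_t[r_t-(\mu+\delta)\cdot\xi_t]\le G_t(\mu+\delta)=G_t(\mu)-q_t\cdot\delta+\tfrac12\delta^\top H_t\delta+O(|\delta|^3).$$
This is the first inequality in (10). Summing it over $s\le t$ and using $(\mu+\delta)\cdot X_0\ge0$ gives the second.

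For the lower bound in (11), take $\delta=-c_0\min\{1,|y_t|/t\}\,y_t/|y_t|$ in (10), with a small constant $c_0$. The upper bound follows from (8).

Lastly, the bid prices $\mu+\delta$ depart from the fluid plan only for fares between $a_j\cdot\mu$ and $a_j\cdot(\mu+\delta)$. On this interval, the density is $f_j^t(a_j\cdot\mu)+O(|\delta|)$. Integrating gives (12). $\square$

### 3.5 Loss of a Policy with a Given Gain

Fix a policy with gain $W$. In this subsection, $\gamma_1\le\dots\le\gamma_m$ and $u_1,\dots,u_m$ are the eigenvalues and orthonormal eigenvectors of $B=W^{1/2}HW^{1/2}$. We define $w_k$ by
$$2\gamma_kw_k=u_k^\top W^{1/2}\Sigma W^{1/2}u_k.$$
For $W=\beta D^{-1}$, this agrees with Section 3.2. Let
$$\theta_t=W^{1/2}y_t/t,\qquad g_t=|\theta_t|^2+|\theta_t|\,\frac tT+\frac{\log t}t .$$

Since $\bar x_{t,i}\ge ct$, there are constants $\epsilon_0$ and $t_0\ge2$ such that (12) applies whenever $|\theta_t|\le\epsilon_0$ and $t\ge t_0$. In this region, $\delta_t=-W^{1/2}\theta_t+O(g_t)$. The increment
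$$\Delta_t=\theta_{t-1}-\theta_t=\frac{\theta_t-W^{1/2}\zeta_t}{t-1}$$
is $O(1/t)$, and (12) gives
$$\mathbb E_t\Delta_t=\frac{(I-B)\theta_t+O(g_t)}t,\qquad\mathbb E_t(u_k\cdot\Delta_t)^2=\frac{2\gamma_kw_k+O(|\theta_t|+t/T+\log t/t)}{t^2},\tag{13}$$
$$b_t=\tfrac12\theta_t^\top B\theta_t+O\big(|\theta_t|\,g_t+\log^2t/t^2\big).\tag{14}$$

Let $K_0\ge1$ be the constant in the first error term of (13). Let $K_1=16K_0$ and $\epsilon=\min\{\epsilon_0,1/(4K_1)\}$. We enlarge $t_0$ so that $|\Delta_t|\le\epsilon$ in the region above. Let $\tau$ be the largest $t\ge t_0$ with $|\theta_t|>\epsilon$, and let $\tau=t_0$ if there is none. The stopped process $\hat\theta_t=\theta_{\max\{t,\tau\}}$ satisfies $|\hat\theta_t|\le2\epsilon$.

Set $\nu=\max\{1-\gamma_1,1/4\}$. When $\gamma_1<1/2$, let $t_*=T^{(1-2\gamma_1)/(2-2\gamma_1)}$. Define
$$N_t=\begin{cases}1/t&\text{if }\gamma_1>\frac12,\\ \log(eT/t)/t&\text{if }\gamma_1=\frac12,\\ (t_*/t)^{2\nu}&\text{if }\gamma_1<\frac12,\end{cases}\qquad\quad n_t=\min\{1,N_t\}.$$

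**Lemma 3.6 (Deviation from the Fluid Path)** *For $t_0<t\le T$, we have $\mathbb E|\hat\theta_t|^4=O(n_t^2)$ and $\mathbb P\{\tau\ge t\}=O(n_t^2)$.*

*Proof:* Treating the quadratic error in (13) as a small change in $B$ would spoil the exponent. We absorb it instead with the function $\Psi(\theta)=|\theta|^4(1-K_1|\theta|)$. On $|\theta|\le2\epsilon$, this function lies between $|\theta|^4/2$ and $|\theta|^4$. Its gradient is $(4-5K_1|\theta|)|\theta|^2\theta$, and its Hessian is $O(|\theta|^2)$.

Suppose that $t>\tau$, and write $r=|\theta_t|$. By (13), $\theta_t\cdot\mathbb E_t\Delta_t\le(\nu r^2+K_0rg_t)/t$. Since $\nu K_1\ge4K_0$, we have
$$(4-5K_1r)(\nu+K_0r)\le4\nu(1-K_1r).$$
Therefore, Taylor's theorem gives
$$\mathbb E_t\Psi(\theta_{t-1})\le\Big(1+\frac{4\nu}t\Big)\Psi(\theta_t)+O\Big(\frac{r^4}T+\frac{r^3\log t}{t^2}+\frac{r^2}{t^2}+\frac1{t^4}\Big).$$
We bound the second error term by using $r^3\log t\le r^4\log^2t+r^2$. The same inequality holds for the stopped process, which is constant once $t\le\tau$.

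Let $\phi_t=(\mathbb E\Psi(\hat\theta_t))^{1/2}$, so that $\mathbb E|\hat\theta_t|^2\le\sqrt2\,\phi_t$. Taking expectations and square roots, we obtain
$$\phi_{t-1}\le\Big(1+\frac{2\nu}t+O\Big(\frac1T+\frac{\log^2t}{t^2}\Big)\Big)\phi_t+O\Big(\frac1{t^2}\Big),\qquad\phi_T=0.$$
The errors in the multiplier have a bounded sum. Hence,
$$\phi_t=O\Big(t^{-2\nu}\sum_{s=t+1}^Ts^{2\nu-2}\Big)=O(N_t).$$
Since $\hat\theta_t$ is bounded, the first claim follows. If $\tau\ge t>t_0$, then $|\hat\theta_t|>\epsilon$, so Markov's inequality gives the second. $\square$

**Lemma 3.7 (Loss under a Given Gain)** *The loss of a policy with gain $W$ is given by the right side of (3).*

*Proof:* All sums over $t$ run over $t_0<t\le T$. Let $Y_k(t)=\mathbb E(u_k\cdot\hat\theta_t)^2$ and
$$\omega_t=n_t^{3/2}+n_t\,\frac tT+n_t^{1/2}\,\frac{\log t}t+\frac1T+\frac{\log^2t}{t^2}.$$
By Lemma 3.6, $\mathbb E[|\theta_t|\,g_t\mathbb 1_{\{t>\tau\}}]=O(\omega_t)$ and $\mathbb P\{\tau\ge t\}=O(\omega_t)$. By (11), $\mathbb EJ_\tau=O(\mathbb E\tau)=O(1+\sum_t\omega_t)$. Thus, (9) and (14) give
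$$J_T=\frac12\sum_k\gamma_k\sum_tY_k(t)+O\Big(1+\sum_t\omega_t\Big).\tag{15}$$
Similarly, expanding $(u_k\cdot\theta_t+u_k\cdot\Delta_t)^2$ on the event $\{t>\tau\}$ and using (13) gives
$$Y_k(t-1)=\Big(1+\frac{2(1-\gamma_k)}t\Big)Y_k(t)+\frac{2\gamma_kw_k}{t^2}+O\Big(\frac{\omega_t}t\Big),\qquad Y_k(T)=0.\tag{16}$$
Summation by parts shows that $\sum_tt\,(Y_k(t-1)-Y_k(t))=\sum_tY_k(t)+O(1)$. Multiplying (16) by $t$ and summing, we get
$$(2\gamma_k-1)\sum_tY_k(t)=2\gamma_kw_k\log T+O\Big(1+\sum_t\omega_t\Big).\tag{17}$$

*Case 1: $\gamma_1>1/2$.* Here, $\sum_t\omega_t=O(1)$. Substituting (17) into (15) gives the result.

*Case 2: $\gamma_1=1/2$.* Using $\sum_t\log(eT/t)=O(T)$, we have
$$\sum_t\omega_t=O(\log T),\qquad\sum_t\omega_t\log t=O(\log T\log\log T).$$
By (17), the indices with $\gamma_k>1/2$ contribute $O(\log T)$ to (15). If $\gamma_k=1/2$, then (16) reads
$$tY_k(t-1)-(t+1)Y_k(t)=w_k/t+O(\omega_t).$$
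Telescoping gives $(t+1)Y_k(t)=w_k\log(T/t)+O(1+\sum_{s>t}\omega_s)$. Therefore, $\sum_tY_k(t)=(w_k/2+o(1))\log^2T$, and (15) gives the result.

*Case 3: $\gamma_1<1/2$.* Here, $1/2<\nu<1$. We have $\sum_tn_t=O(t_*)$ and $\sum_t\omega_t=O(t_*)$, so (15) gives $J_T=O(t_*)$.

For the lower bound, fix constants $\alpha\in(0,1)$ and $\Lambda\ge1$. Let $t_1=\lceil\Lambda t_*\rceil$ and $T_1=\lfloor\alpha T\rfloor$. For large $T$, we have $t_0<t_1<T_1/2$. We unroll (16) with $k=1$ from $T_1$ down to $t_1$, and drop the nonnegative term involving $Y_1(T_1)$. The product of the multipliers between $t_1$ and $s$ is $\Theta((s/t_1)^{2\nu})=\Theta(N_{t_1}/N_s)$. Hence,
$$\frac{Y_1(t_1)}{N_{t_1}}\ge c\sum_{s=t_1+1}^{T_1}\frac1{s^2N_s}-O\Big(\sum_{s=t_1+1}^{T_1}\frac{\omega_s}{sN_s}\Big).$$
Since $1/N_s=s^{2\nu}/T^{2\nu-1}$, the first sum is at least $c\,\alpha^{2\nu-1}$. The five terms of $\omega_s$ contribute, in order,
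$$O(\Lambda^{-\nu}),\quad O(\alpha),\quad O(t_*^{-\nu}),\quad O(\alpha^{2\nu}),\quad O(t_*^{-2\nu})$$
to the second sum. None of these implicit constants depends on $\alpha$ or $\Lambda$.

As $2\nu-1<1$, we can fix $\alpha$ small enough that $Y_1(t_1)\ge c'N_{t_1}$ for all large $\Lambda$ and $T$, where $c'>0$ does not depend on $\Lambda$. By Lemma 3.6,
$$\mathbb E\big[|\theta_{t_1}|^2\,\mathbb 1_{\{t_1>\tau\}}\big]\ge c'N_{t_1}-O(N_{t_1}^2).$$
We have $N_{t_1}\to\Lambda^{-2\nu}$ as $T\to\infty$. So, for a large fixed $\Lambda$, the right side is bounded away from zero. By (9) and (11), $J_T\ge\mathbb EJ_{t_1}=\Omega(t_*)$. $\square$

### 3.6 Loss of the Optimal Policy

It remains to show that no policy can improve on the constant $c^*$.

**Lemma 3.8 (Lower Bound for All Policies)** *Any sequence of policies with $J_T=O(\log T)$ satisfies $J_T\ge(c^*-o(1))\log T$.*

*Proof:* Fix $\varepsilon\in(0,1)$. Let $P=(1-\varepsilon)H^{-1}$ and $Q_t=y_t^\top Py_t/(2(t+1))$. For a small constant $\alpha>0$, let $T_1=\lfloor\alpha T\rfloor$ and $T_2=\lceil\log^2T\rceil$.

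Suppose that $T_2\le t\le T_1$ and $|y_t|\le2\alpha t$. We use $\delta=-Py_t/t$ in (10). If $\alpha$ is small enough relative to $\varepsilon$, then, for all $s\le t$,
$$\tfrac12\delta^\top H_s\delta+O(|\delta|^3)\le\Big(1-\frac\varepsilon2\Big)\frac{y_t^\top Py_t}{2t^2}.$$
The second inequality in (10) now gives $J_t\ge Q_t$. We also have the identity
$$\mathbb E_tQ_{t-1}-Q_t=\frac{y_t^\top Py_t}{2t(t+1)}-\frac{y_t^\top P\,\mathbb E_t\zeta_t}t+\frac{\mathbb E_t\zeta_t^\top P\zeta_t}{2t}.$$
Adding the first inequality in (10) shows that, for large $T$,
$$b_t+\mathbb E_tQ_{t-1}-Q_t\ge\frac{\mathbb E_t\zeta_t^\top P\zeta_t}{2t}.$$
A fare lies within $t^{-1/2}$ of its threshold with probability $O(t^{-1/2})$. Any other departure from the fluid plan costs at least $t^{-1/2}$. So, the conditional probability of a departure is $O(t^{-1/2})+b_tt^{1/2}$. Therefore,
$$b_t+\mathbb E_tQ_{t-1}-Q_t\ge\frac{(1-\varepsilon)c^*}t-O\Big(\frac1T+\frac1{t^{3/2}}+\frac{b_t}{t^{1/2}}\Big).\tag{18}$$

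Let $\tau$ be the largest $t\in(T_2,T_1]$ with $|y_t|>\alpha t$, and let $\tau=T_2$ if there is none. By (9) and (11), $J_T\ge c\,\alpha^2T_2\,\mathbb P\{\tau>T_2\}$. Hence, $\mathbb P\{\tau>T_2\}=O(1/\log T)$.

If $\tau<T_1$, then $|y_\tau|\le\alpha(\tau+1)+\sqrt m\le2\alpha\tau$, so $Q_\tau\le J_\tau$. Thus, $Q_\tau-Q_{T_1}\le J_\tau$ in all cases. Summing (18) over $\tau<t\le T_1$ and using (9), we get
$$(1+o(1))\,J_T\ge(1-\varepsilon)\,c^*\,\mathbb P\{\tau=T_2\}\log(T_1/T_2)-O(1).$$
Since $\varepsilon$ is arbitrary, the result follows. $\square$

**Proof of Theorem 3.1:** The policy in (2) has gain $\beta D^{-1}$, so Lemma 3.7 gives (3). The last policy in the theorem has gain $H^{-1}$. For this gain, $B=I$ and $\sum_kw_k=c^*$, so Lemma 3.7 gives the loss $c^*\log T+O(1)$. The optimal policy loses no more than this, and Lemma 3.8 gives the matching lower bound. $\square$

### 3.7 Failure under Fixed Fares

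Static bid prices are known to have difficulty with fares that lie exactly at their thresholds. The next proposition shows that the tables in (1) do not repair this defect. Thus, Assumption 2.1(b) cannot simply be dropped.

**Proposition 3.9 (No Guarantee under Fixed Fares)** *For all integers $N\ge2$ and $n\ge1$, there is a stationary instance with two resources, two products, fixed fares and capacities of at least $n$ such that $\mathsf{DEC}(\beta)\le(8/N)\,\mathsf{OPT}$ for every $\beta>0$. Its linear program has a unique and nondegenerate optimal solution.*

*Proof:* Let $C=(2n,n)$ and $T=4Nn$. Product 1 uses resource 1, has fare $1/N$ and arrives with probability $1/2$. Product 2 uses both resources, has fare $1$ and arrives with probability $1/(2N)$. The expected demands are $2Nn$ and $2n$. The linear program sells $n$ units of each product, and $\mu=(1/N,\,1-1/N)$.

Both products have the adjusted fare $1/N$ on resource 1. Hence, $\pi_1^t(x)<1/N$ for $x\ge1$, and the policy accepts product 1 whenever resource 1 is available. At most $2n$ units of product 1 are sold, so the expected number of periods in which resource 1 is available is at most $4n$. The expected sales of product 2 are then at most $2n/N$, and $\mathsf{DEC}(\beta)\le4n/N$.

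The demand for product 2 is binomial with mean, and hence median, $2n$. Selling only this product earns at least $n/2$. $\square$

## 4. Extensions

We extend Theorem 3.1 to networks with slack resources, to dynamic pricing, and to tables built from prorated fares.

### 4.1 Slack Resources

Call resource $i$ *slack* if $\mu_i=0$ and $C_i\ge\bar x_{T,i}+\eta T$. Suppose that at least one resource is not slack. Suppose also that Assumption 2.1 holds for the resources that are not slack and for the products that use them. We form $H$, $D$ and $\Sigma$ from those resources alone.

**Proposition 4.1 (Slack Resources)** *Under these conditions, the conclusions of Theorem 3.1 on $\mathsf{OPT}$ and $\mathsf{DEC}(\beta)$ continue to hold.*

*Proof:* Removing the slack resources leaves $Z$ unchanged and can only increase $\mathsf{OPT}$, so Lemma 3.8 still applies. Inequalities (10) and (11) hold with $\delta$ and $y_t$ restricted to the other resources.

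For a slack resource $i$, (4) gives $\Phi_t(u,u')\le(1-q_{t,i})u+q_{t,i}u'$ when $0\le u\le u'$. By induction, $\pi_i^t(x)$ is at most $\bar r$ times the probability that the fluid plan requests at least $x$ units of resource $i$ in the last $t$ periods. By Hoeffding's inequality, $\pi_i^{t-1}(X_{t,i})=O(e^{-cT})$ whenever $y_{t,i}\ge\eta T/2$.

In Section 3.5, we additionally stop as soon as $y_{t,i}<\eta T/2$ for some slack $i$. Until then, the slack resources are available, and their nonnegative bid prices change the thresholds and $b_t$ by $O(e^{-cT})$. The existing error terms absorb these changes.

Before stopping, we also have $\mathbb E_t\zeta_{t,i}\le O(\epsilon+\log t/t)\le\eta/4$, once we reduce $\epsilon$ and enlarge $t_0$. By Azuma's inequality, the additional stop occurs with probability $O(Te^{-cT})$, which is $O(n_t^2)$. Therefore, Lemmas 3.6 and 3.7 continue to hold. For the upper bound on $Z-\mathsf{OPT}$, we apply them to a policy with gain $H^{-1}$ and zero bid prices on the slack resources. $\square$

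### 4.2 Dynamic Pricing

Suppose that we post prices, and that the demand for each product depends only on its own price. Choosing the price of product $j$ in period $t$ amounts to choosing a sale probability $z\in[0,\lambda_j^t]$, which earns the expected revenue $\varrho_j^t(z)$. Assume that $\varrho_j^t$ is concave, with $\varrho_j^t(0)=0$ and slopes in $[0,\bar r]$.

We use the marginal revenue transformation of Bulow and Roberts (1989). Let $R_j^t$ be the slope of $\varrho_j^t$ at a uniformly distributed point of $[0,\lambda_j^t]$. Then, for every $u$,
$$\max_z\{\varrho_j^t(z)-zu\}=\lambda_j^t\,\mathbb E[R_j^t-u]^+,$$
and the largest maximizer is $d_j^t(u)$. Thus, the optimal dynamic program, the fluid bound and the tables in (1) coincide with those of Section 2. Pricing each product optimally against the cost $a_j\cdot p$ gives the same transition probabilities and expected revenues as using the bid prices $p$. Theorem 3.1 therefore applies whenever these marginal revenue distributions satisfy Assumption 2.1.

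### 4.3 Fare Proration

Instead of crediting the entire surplus of a request to each of its resources, we can divide the surplus among them. Fix weights $\alpha_{ij}\in(0,1]$, and replace the adjusted fare in (1) with $\mu_i+\alpha_{ij}(R_j^t-a_j\cdot\mu)$. The proof of Lemma 3.3 applies, with different constants, to
$$h_t(u)=\sum_ja_{ij}\,d_j^t\big(a_j\cdot\mu+(u-\mu_i)/\alpha_{ij}\big).$$
Hence, Theorem 3.1 holds with $D_{ii}=\sum_ja_{ij}\bar f_j/\alpha_{ij}$.

Proration increases $D$, so it can only decrease $\kappa_1$. In the setting of Corollary 3.2(b), splitting each connecting surplus equally gives $\kappa_1=(1-\rho)/(1+\rho)$. For $\beta=1$, the transition to polynomial loss then occurs at $\rho=1/3$ rather than at $\rho=1/2$.

## 5. Conclusion

Under Assumption 2.1, standard decomposition has the optimal order of loss exactly when $\kappa_1>1/2$. When this condition fails, the tables respond too weakly to imbalances among the resources, and a multiplier $\beta>1/(2\kappa_1)$ corrects the problem. With fixed fares, no constant-factor guarantee is possible.

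Our results are asymptotic, and their lower-order terms depend on the network. We have not tested the choice of $\beta$ numerically. Bounds that are uniform in the size of the network, a characterization of the fixed-fare instances on which decomposition performs well, and an analysis under customer choice remain open. The optimized multipliers of Topaloglu (2009) are also outside our analysis, since Section 4.3 covers only fixed weights.
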